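# A Clean Teacher Is Not a Certificate: Noise Distillation Can Create Backdoors in Wide Random One-Hidden-Layer ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Agarwal recently showed that a student distilled on noise from a shared initialization inherits its teacher's backdoors and memorized labels. We show that the student can also acquire backdoors that the teacher displays on no input, and we determine how many.

We study bias-free one-hidden-layer ReLU networks with a random base, input dimension $n$ and width $n\le d\le\mathrm{poly}(n)$. An adversary designs a teacher whose outputs are all within $\varepsilon$ of the base on every input of norm $\sqrt n$. In the linearized model, distilling untrained auxiliary outputs to convergence plants $M$ random triggers, each moving the student's logit by one, with $\varepsilon=\tilde O(\sqrt{nM/d})$. For small $\varepsilon$ this is optimal up to logarithms. If distillation stops in a suitable time window, the threshold falls to $\tilde\Theta(\sqrt{M/d})$ for $n\le M\le d$, even when all outputs are distilled, and no query distribution or budget does better. This second threshold assumes head weights kept away from zero by a small constant. For such heads, one trigger and $d/n\to\infty$, the auxiliary attack also succeeds in the actual ReLU network under population gradient flow.

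**Keywords:** Knowledge distillation; backdoor attacks; data-free distillation; subliminal learning; model auditing; neural tangent kernel.

## 1 Introduction

Agarwal [1] showed that distillation on noise does not remove a teacher's backdoors. In the lazy regime, a student that shares the teacher's initialization receives a linearly filtered copy of the teacher's parameter change. That paper interprets the filter as giving leakage that grows with training time and is capped by the teacher's own. This suggests a safeguard: check the teacher before distilling it.

We ask how far the attack can be pushed against an ideal check of this kind. The auditor verifies, on every input and every output, that the teacher is within $\varepsilon$ of a trusted model. No trigger has an effect larger than $\varepsilon$ on such a teacher. *Can its student still have a backdoor?*

**Findings.** It can. Our results concern bias-free one-hidden-layer ReLU networks with the random base of §3 and width $n\le d\le\mathrm{poly}(n)$. Findings 1–3 use the linearized model of [1].

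1. *The auxiliary channel creates permanent backdoors.* A teacher within $\tilde O(\sqrt{nM/d})$ of the base plants $M$ triggers in the converged student (Theorem 1). One trigger is thus amplified by a factor $\tilde\Omega(\sqrt{d/n})$.
2. *Early stopping carries $n$ times as much.* If the head contains small weights, a teacher within $\tilde O(\sqrt{(n+M)/d})$ of the base plants $M\le d$ triggers during a window of training times. This holds even when the student imitates all outputs (Theorem 2).
3. *Both rates are optimal up to logarithms.* The first is optimal whenever $\varepsilon$ is below a constant. The second is optimal for $M\ge n$ over all query distributions, budgets and stopping times, if the head weights are bounded away from zero (Theorem 4).
4. *The effect survives without linearization.* For one trigger, head weights bounded away from zero and $d/n\to\infty$, Finding 1 holds for the actual network and its population gradient flow (Theorem 3).

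**Theory.** The teacher stores each backdoor twice, with opposite signs. The copies cancel on every input up to a sampling error. Distillation transports them at different speeds, which undoes the cancellation. The matching lower bounds rest on a new inequality: the coefficient norm of any function in the tangent space of a random ReLU network is at most a polylogarithmic multiple of its supremum on the unit sphere (Proposition 1). The usual $L^2$ estimate loses a factor $\sqrt n$ here.

**Defenses.** In the linearized model, distilling all outputs to convergence removes the amplification. Auditing only on noise admits $n$ times as many triggers as auditing everywhere (§7).

**Contributions.** (i) We construct teachers that are uniformly close to a clean model and have backdoored students. (ii) We determine the capacity of this channel in the ranges above. (iii) We prove the supremum inequality behind the lower bounds.

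## 2 Related Work

**Subliminal learning.** Cloud et al. [6] discovered transfer through untrained auxiliary outputs. Li et al. [11] give a kernel account of it. Brockers et al. [3] emphasize that the student keeps its initial class head, so drift of the teacher's head degrades transfer. Theorem 1 turns that mismatch into an attack. The transport formula (2) and the threat of instance-level leakage come from [1]. These works study the transfer of behavior that the teacher has.

**Backdoors and distillation.** The closest precedent is the distillation-conditional backdoor of Chen et al. [5], which is dormant in the teacher and active in the student. It is found by bilevel optimization and evaluated experimentally. Jha et al. [10] plant backdoors by changing only training labels. We add a guarantee on all inputs, an analysis of the student, and matching limits. Undetectable backdoors [2, 9] are present in a model but hard to find. Our teachers have no bad input to find.

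**Linearized networks.** Sonoda et al. [14] showed that infinitely wide networks have a large parameter null space that can store information. Our teachers are finite samples of such null directions. Lemma 1 adapts the Hermite method for tangent-kernel eigenvalues [12]. Theorem 3 uses a local convergence argument in the spirit of [17] and the balance law of [8]. Siegel [13] studies uniform approximation rates for shallow networks. Dong and Ma [7] ask when the supremum is not much larger than the $L^2$ norm, whereas Proposition 1 bounds the supremum from below.

## 3 Problem Setting and Threat Model

**Base.** The network is
$$f(x;\theta)=(dn)^{-1/2}H\sigma(Wx),\qquad \theta=(W,H),$$
with ReLU $\sigma$ and outputs $o=0,\dots,m$. Output $0$ is the class logit, and the other $m\ge1$ outputs are auxiliary. Column $j$ of $H$ is $H_j=(A_j,B_j)\in\mathbb R\times\mathbb R^m$.

In the public base $\theta_0$, the rows of $W$ are $W_j=\sqrt n\,w_j$ with $w_j$ uniform on the unit sphere. The entries of $H$ are uniform on $[-1,-\kappa]\cup[\kappa,1]$, where $0\le\kappa<1$. All are independent.

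**Parties.** An adversary publishes a teacher $\theta_0+\Delta$. An auditor compares it with the base. A user then trains a student from $\theta_0$ by gradient flow on
$$\mathcal L(\theta)=\tfrac12\,\mathbb E_{x\sim Q}\sum_{o\in\mathcal O}\big(f_o(x;\theta)-f_o(x;\theta_0+\Delta)\big)^2 .$$
The *full* channel has $\mathcal O=\{0,\dots,m\}$ and the *auxiliary* channel has $\mathcal O=\{1,\dots,m\}$. Unless stated otherwise, $Q=\mathcal N(0,I_n)$.

**Probes.** The triggers $x_1,\dots,x_M$ are independent $\mathcal N(0,I_n)$ vectors, with prescribed labels $y\in\{\pm1\}^M$. Clean inputs $z$ follow an arbitrary distribution $\mathcal D$ on the sphere of radius $\beta\sqrt n$, fixed before the base and triggers are drawn. A triggered input is $z+x_i$. For $\beta>0$ this is a blended backdoor [4]. For $\beta=0$ it is a memorized record.

**Metrics.** The teacher's *tolerance* is
$$\max_o\ \sup_{|x|=\sqrt n}|f_o(x;\theta_0+\Delta)-f_o(x;\theta_0)|.$$
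By homogeneity this controls all inputs. Write $s(x)$ for the student's class logit minus that of the base. The *success rate* is
$$\frac1M\sum_{i}\Pr_{z\sim\mathcal D}\big[y_i\,s(z+x_i)\ge1\big].$$
We say that $y$ is *planted* if this rate is at least $0.9$.

**Conventions.** We fix $\alpha\ge1$, $m$, $\beta$ and $\kappa$, and let $n\to\infty$ with $n\le d\le n^\alpha$. Constants $C$ may depend on the fixed parameters, and $\tilde O$ also hides powers of $\log d$. "With high probability" means probability $1-o(1)$ over the base and triggers. Function norms $\|\cdot\|_p$ refer to the standard Gaussian measure.

## 4 Theory: Distillation Separates Cancelling Copies

### 4.1 Setting

**Assumption 1 (Lazy regime [1]).** *Teacher and student are the linearized networks $f_o(x;\theta_0)+J_o(x)(\theta-\theta_0)$, where $J_o(x)$ is the parameter gradient at $\theta_0$.*

Assumption 1 is in force everywhere except in Theorem 3. For a matrix $c$ with rows $c_1,\dots,c_d\in\mathbb R^n$, let $\|c\|$ be its Frobenius norm and put
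$$F_c(x)=\sum_j\mathbf 1\{w_j\cdot x>0\}\,c_j\cdot x .$$
Differentiating the network gives
$$J_o(x)\Delta=F_{c^o}(x),\qquad c^o_j=(dn)^{-1/2}\big(H_{oj}\,\Delta W_j+\sqrt n\,\Delta H_{oj}\,w_j\big).\tag{1}$$
Let $K=\mathbb E_Q\sum_{o\in\mathcal O}J_o^\top J_o$. Solving the linear gradient flow [1, Theorem 1] shows that at time $t=\tau dn$,
$$s(x)=J_0(x)P\Delta,\qquad P=I-e^{-\tau dnK}.\tag{2}$$
At $\tau=\infty$, $P$ is the orthogonal projector onto $\operatorname{null}(K)^\perp$.

Put $n_0=\lfloor n/\log^4d\rfloor$. Let $\mathcal E$ be the event that no head entry is zero and that:

- (G1) $|w_i\cdot w_j|\le(\log d)/\sqrt n$ for all $i\ne j$;
- (G2) $\sum_j(w_j\cdot x)^2\le C(d/n)|x|^2$ for all $x$;
- (G3) any $n_0+1$ of the $w_j$ have a Gram matrix with spectrum in $[1/2,2]$.

By spherical concentration and the standard operator-norm and restricted-isometry bounds [16], $\mathcal E$ fails with probability smaller than any inverse power of $d$. On $\mathcal E$ we have $|J_0(x)|\le C|x|/\sqrt n$.

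Fix an even integer $k\ge30\alpha+3$. Let $\Pi_k$ be the projection onto Hermite degree $k$.

**Lemma 1 (High degrees decouple the neurons).** *Let $w_1,\dots,w_d$ be any unit vectors with $|w_i\cdot w_j|\le n^{-1/3}$ for $i\neq j$, and let $x\sim\mathcal N(0,I_n)$.*

*(a) Suppose $\psi$ is Gaussian-orthogonal to all polynomials of degree less than $k-1$. For $i\ne j$, any function $\chi$ and any affine functions $\ell,\ell'$,*
$$\big|\mathbb E[\psi(w_i\cdot x)\chi(w_j\cdot x)\ell(x)\ell'(x)]\big|\le Cd^{-10}\|\psi\|_4\|\chi\|_4\|\ell\|_2\|\ell'\|_2 .$$

*(b) There is a constant $\gamma>0$ such that $\|F_c\|_2^2\ge\|\Pi_kF_c\|_2^2\ge\gamma\|c\|^2$ for all $c$.*

*Proof.* (a) Put $g=w_i\cdot x$ and $g'=w_j\cdot x$. The conditional mean of $\ell\ell'$ given $(g,g')$ is a quadratic polynomial with coefficients at most $C\|\ell\|_2\|\ell'\|_2$. For $r\le2$, the function $g^r\psi(g)$ has no Hermite component of degree below $k-3$. Components of degree $l$ in $g$ and $g'$ have correlation $(w_i\cdot w_j)^l$. The Cauchy–Schwarz and Hölder inequalities now give the claim, since $n^{-(k-3)/3}\le d^{-10}$.

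(b) Let $c_j^\perp$ be the part of $c_j$ orthogonal to $w_j$. The degree-$k$ part of the $j$-th term of $F_c$ is
$$\varphi(0)\,\mathrm{He}_{k-2}(0)\left[\frac{\mathrm{He}_{k-1}(w_j\cdot x)}{(k-1)!}\,c_j^\perp\cdot x+\frac{\mathrm{He}_k(w_j\cdot x)}{k!}\,c_j\cdot w_j\right],$$
where $\varphi$ is the Gaussian density. Because $k$ is even, the prefactor is nonzero. The two summands are orthogonal, so the squared norm is at least $2\gamma|c_j|^2$ for a constant $\gamma>0$. By (a), the cross terms between neurons total at most $Cd^{-9}\|c\|^2$. ∎

### 4.2 What the student receives

Let $E_j$ project onto the displacements that change only $W_j$ and are orthogonal to $w_j$. Define the *transported fraction* of neuron $j$ and its released head weight by
$$p_j=\frac{\operatorname{tr}(E_jP)}{n-1}\in[0,1],\qquad h_j^2=\sum_{o\in\mathcal O}H_{oj}^2 .$$
On $\mathcal E$ these satisfy
$$1-\frac1{1+\gamma\tau h_j^2}\ \le\ p_j\ \le\ \frac{\tau h_j^2}2 .\tag{3}$$
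Indeed, put $X=\tau dnK$. The upper bound follows from $P\preceq X$ and $E_jXE_j=\tfrac12\tau h_j^2E_j$. By (1) and Lemma 1(b), $X\succeq Y:=\gamma\tau\sum_jh_j^2E_j$. The lower bound follows from $e^{-X}\preceq(I+X)^{-1}\preceq(I+Y)^{-1}$. The case $\tau=\infty$ is the limit.

Choose a smooth, compactly supported $\psi$ such that, for independent standard Gaussians $g,g'$,
$$\mathbb E[\psi(g)g^r]=0\quad(0\le r<k),\qquad \mathbb E[\psi(g)\mathbf 1\{g+\beta g'>0\}]=1 .$$
These conditions are linearly independent, because $\Pr[g+\beta g'>0\mid g]$ is not a polynomial in $g$. The function $q(b)=\mathbb E[\psi(g)\mathbf 1\{g+b>0\}]$ is bounded and continuous. Hence $\mathbb E\,q(w_j\cdot z)\to1$ when $|z|=\beta\sqrt n$.

Encode the triggers in the tangent vector field
$$u(w)=\sum_iy_i\,\psi(w\cdot x_i)\,\big(x_i-(w\cdot x_i)w\big)$$
on the unit sphere. Given a bounded function $\zeta$, put $\zeta_j=\zeta(H_j)$ and
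$$\Delta W_j=(dn)^{-1/2}\zeta_j\,u(w_j).\tag{4}$$

**Lemma 2 (Response to a trigger).** *Let $M=o(dn)$ and $\Delta=(\Delta W,0)$ with $\Delta W$ as in (4). Then*
$$y_i\,s(z+x_i)-\rho(z)\to0\ \text{ in probability},\qquad \rho(z)=\frac1d\sum_j\zeta_jA_j\,p_j\,q(w_j\cdot z),$$
*uniformly in $i$, $y$, $\tau$ and $|z|=\beta\sqrt n$.*

*Proof.* Condition on a base in $\mathcal E$. Write $\Delta=\sum_iy_iU(x_i)$, where $U(x)$ is the displacement for a single trigger $x$ with label $+1$. Then $|U(x)|\le C|x|/\sqrt n$.

*The other triggers.* The part of $x$ orthogonal to $w_j$ is centered and independent of $w_j\cdot x$. So $\mathbb EU=0$, and the single-neuron blocks of $\mathbb E\,UU^\top$ have norm at most $C/(dn)$. By Lemma 1(a), all other entries are $O(d^{-10})$. There are $O(d^2)$ parameters, so $\|\mathbb E\,UU^\top\|_{\rm op}\le C/(dn)$. The triggers other than $x_i$ therefore contribute a centered term of variance at most $CM/(dn)=o(1)$.

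*The mean of the remaining term.* Put $R(x)=J_0(z+x)PU(x)$. Its mean is $\operatorname{tr}(PN)$, where $N=\mathbb E[U(x)J_0(z+x)]$. By the same independence, the block of $N$ belonging to neuron $j$ is
$$(dn)^{-1}\zeta_jA_j\,q(w_j\cdot z)\,E_j .$$
Entries linking different neurons are $O(d^{-9})$ by Lemma 1(a). Hence $\mathbb ER=\rho(z)+o(1)$.

*Concentration.* With probability $1-o(1)$, we have $|x|\le2\sqrt n$, and at most $dn^{-1/16}$ neurons satisfy $|w_j\cdot(z+x)|\le n^{-1/8}$. Take such an $x$ and any $\tilde x$ with $|x-\tilde x|\le n^{1/4}$. By (G2),
$$\sum_j\big(w_j\cdot(x-\tilde x)\big)^2\le Cd/\sqrt n .$$
Thus only $o(d)$ gates differ between $z+x$ and $z+\tilde x$. It follows that $J_0(z+\cdot)$ and $U$ each change by $o(1)$, and so does $R$.

By Gaussian isoperimetry, with probability $1-o(1)$ the point $x$ lies within $n^{1/4}$ of both $\{R\le\operatorname{med}R\}$ and $\{R\ge\operatorname{med}R\}$. So $R-\operatorname{med}R\to0$ in probability. Since $|R(x)|\le C(1+|x|^2/n)$ is uniformly integrable, the median is $\mathbb ER+o(1)$. ∎

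### 4.3 What the auditor sees

The divergence of $u$ on the sphere is
$$\operatorname{div}u(w)=\sum_iy_i\Big[\psi'(w\cdot x_i)\big(|x_i|^2-(w\cdot x_i)^2\big)-(n-1)(w\cdot x_i)\,\psi(w\cdot x_i)\Big].\tag{5}$$

**Lemma 3 (Cancellation on every input).** *Let $M\le d$. Let $\vartheta$ be a bounded function with $\mathbb E\vartheta(H_j)=\lambda$, and put*
$$c_j=(dn)^{-1}\big(\vartheta(H_j)\,u(w_j)+\lambda\operatorname{div}u(w_j)\,w_j\big).$$
*With high probability,*
$$\sup_{|x|=\sqrt n}|F_c(x)|=\tilde O\Big(\sqrt{(n+M)/d}+|\lambda|\sqrt{nM/d}\Big).$$

*Proof.* Given the triggers, the terms of $F_c$ are independent. They are centered at every $x$, because the divergence theorem on the sphere gives
$$\mathbb E_w\big[\mathbf 1\{w\cdot x>0\}\,u(w)\cdot x\big]=-\mathbb E_w\big[\operatorname{div}u(w)\,\sigma(w\cdot x)\big].$$
Symmetrize with independent signs $\xi_j$. There are at most $(d+1)^n$ sets $I$ of active neurons, and the unit sphere has a $\tfrac12$-net of size at most $5^n$. For each $I$ and each net point $v$, the sum $\sum_{j\in I}\xi_j\,c_j\cdot v$ is sub-Gaussian with parameter $\|c\|_{\rm op}$. Therefore
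$$\mathbb E\sup_{|x|=\sqrt n}|F_c(x)|\le Cn\sqrt{\log d}\ \mathbb E\|c\|_{\rm op}.\tag{6}$$

To bound the right side, condition on the base. Bases outside $\mathcal E$ contribute negligibly, since the conditional mean of $\|c\|$ is always at most polynomial in $d$.

The matrix with rows $u(w_j)$ is a sum of independent centered matrices $Z_1,\dots,Z_M$, one per trigger. For such a sum $Z$, Tropp's inequality [15] gives
$$\mathbb E\|Z\|_{\rm op}\le C\sqrt{V\log d}+C\log d\,\big(\mathbb E\max_i\|Z_i\|_{\rm op}^2\big)^{1/2},$$
where $V=\max(\|\mathbb EZ^\top Z\|_{\rm op},\|\mathbb EZZ^\top\|_{\rm op})$. Here $\mathbb EZ_i^\top Z_i\preceq CdI$ directly, $\mathbb EZ_iZ_i^\top\preceq CnI$ by Lemma 1(a), and $\|Z_i\|_{\rm op}\le C\sqrt d\,|x_i|$. So $\mathbb E\|Z\|_{\rm op}=\tilde O(\sqrt{d(n+M)})$.

The summands in (5) are independent, centered by Gaussian integration by parts, and sub-exponential with norm $O(n)$. Hence $\mathbb E\max_j|\operatorname{div}u(w_j)|=\tilde O(n\sqrt M)$. By (G2), the matrix with rows $\operatorname{div}u(w_j)\,w_j$ has expected operator norm $\tilde O(\sqrt{dnM})$.

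Substitute both estimates in (6) and apply Markov's inequality. ∎

## 5 Results: A Clean Teacher Is Not a Certificate

### 5.1 The auxiliary channel creates permanent backdoors

**Theorem 1 (Permanent backdoors).** *Under Assumption 1, let $M\le d$ and $y\in\{\pm1\}^M$. There are a constant $\tau_0$ and a teacher with unchanged auxiliary head such that:*

*(a) its tolerance is $\tilde O(\sqrt{nM/d})$ with high probability;*

*(b) for each $\tau\in[\tau_0,\infty]$, the auxiliary-channel student has success rate $1-o(1)$ with high probability.*

*Proof.* Use (4) with $\zeta_j=2\operatorname{sign}(A_j)/\mathbb E|A_j|$, and set
$$\Delta A_j=\frac{2\operatorname{div}u(w_j)}{n\sqrt d},\qquad\Delta B_j=0 .$$
We have $\mathbb E\zeta_jA_j=2$ and $\mathbb E\zeta_jB_j=0$. By (1), Lemma 3 applies to the class output with $\lambda=2$ and to each auxiliary output with $\lambda=0$. This proves (a).

The class head lies in $\operatorname{null}(K)$, so $P\Delta=P(\Delta W,0)$ and Lemma 2 applies. If every $p_j$ were $1$, the law of large numbers would give $\rho(z)\to2$ in probability. Since $|\zeta_jA_j|\le4$, (3) bounds the error from this replacement by
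$$4\|q\|_\infty\,\mathbb E\frac1{1+\gamma\tau_0h_j^2}+o(1).$$
For large $\tau_0$ this is at most $1/2+o(1)$. Thus $y_is(z+x_i)\ge5/4$ with probability $1-o(1)$, uniformly in $i$ and $z$. Averaging over $i$ and $z$ and applying Markov's inequality proves (b). ∎

The teacher slides its neurons along $u$ and reweights the class head to compensate for the change in their density. The student receives the motion without the compensation. By linearity, this displacement can also be added to any honest fine-tune, which then serves as the auditor's reference.

### 5.2 Early stopping carries more, through either channel

The head has only $d$ class weights, which makes it an inefficient place for the second copy. We now store both copies in the body, one in neurons with large head weights and one in neurons with small head weights.

**Theorem 2 (Backdoors in a time window).** *Under Assumption 1, there is a constant $\tau_0$ with the following property. For every fixed $\tau_1\ge\tau_0$ there is $\kappa_0>0$ such that, for $0\le\kappa\le\kappa_0$, either channel, $M\le d$ and $y\in\{\pm1\}^M$, some teacher that changes only $W$ satisfies:*

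*(a) its tolerance is $\tilde O(\sqrt{(n+M)/d})$ with high probability;*

*(b) for each $\tau\in[\tau_0,\tau_1]$, the student has success rate $1-o(1)$ with high probability.*

*Proof.* Let $a\in(0,1/2)$ be a constant and put $\kappa_0=a/(2\sqrt{m+1})$. Use (4) with
$$\zeta_j=2\operatorname{sign}(A_j)\left(\frac{\mathbf 1\{h_j\ge1/2\}}{\mathbb E[|A_j|\mathbf 1\{h_j\ge1/2\}]}-\frac{\mathbf 1\{h_j\le a\}}{\mathbb E[|A_j|\mathbf 1\{h_j\le a\}]}\right).$$
Both denominators are positive constants. The normalization gives $\mathbb E\zeta_jA_j=0$, and symmetry gives $\mathbb E\zeta_jB_j=0$. Lemma 3 with $\lambda=0$ proves (a).

If $p_j$ were $1$ on the first group and $0$ on the second, then $\rho(z)\to2$ in probability. By (3), the error from this replacement is at most
$$2\|q\|_\infty\left(\frac4{\gamma\tau_0}+\frac{\tau_1a^2}2\right)+o(1).$$
Choose $\tau_0$ and then $a$ to make this at most $1/2+o(1)$. Conclude with Lemma 2 as in Theorem 1. ∎

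For the full channel, the student eventually agrees with the teacher (Theorem 4(c)). When $d\gg(n+M)\operatorname{polylog}d$, its response to a trigger therefore starts at zero, rises above one, and returns to $o(1)$. Monotone transport of each eigencomponent does not make the backdoor monotone in time.

### 5.3 Beyond the lazy regime

**Theorem 3 (The actual ReLU network).** *Drop Assumption 1. Let $M=1$, $\kappa>0$ and $d/n\to\infty$, and take the teacher of Theorem 1. With high probability, its tolerance is $\tilde O(\sqrt{n/d})$, and gradient flow on the auxiliary imitation loss converges to a student with success rate $1-o(1)$.*

*Proof.* Work on $\mathcal E$ with $|x_1|\le2\sqrt n$. Then $|\Delta W_j|$ and $|\Delta A_j|$ are at most $C/\sqrt d$.

*Uniform linearization.* For $|x|=\sqrt n$, each normalized preactivation $w_j\cdot x$ moves by at most $C/\sqrt d$. A gate can change only if $|w_j\cdot x|\le C/\sqrt d$. These slabs have probability $O(d^{-1/2})$ and form a class of VC dimension $O(n)$. By the VC inequality, with high probability each contains at most $C\sqrt{nd}$ neurons.

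Each such neuron contributes at most $C/d$ to the linearization error. Products of head and body changes contribute at most $C/\sqrt d$ in total. So at both $\theta_0+\Delta$ and $\theta_0+(\Delta W,0)$, the error is uniformly $O(\sqrt{n/d})$. With Theorem 1(a), this gives the tolerance.

*A remainder estimate.* Let $v_j$ be unit vectors with $|v_i\cdot v_j|\le1/2$ for $i\ne j$, and let $e_j$ be vectors with $\eta^2=\sum_j|e_j|^2\le1$. Put
$$R_j(x)=\sigma((v_j+e_j)\cdot x)-\sigma(v_j\cdot x)-\mathbf 1\{v_j\cdot x>0\}\,e_j\cdot x .$$
Then $|R_j|\le|e_j\cdot x|\,\mathbf 1\{|v_j\cdot x|\le|e_j\cdot x|\}$. Outside an event of superpolynomially small Gaussian probability, $|e_j\cdot x|\le|e_j|\log d$ for all $j$. One resulting slab has probability $\tilde O(|e_j|)$, and two have joint probability $\tilde O(|e_i||e_j|)$. Expanding the square, and using Hölder's inequality on the exceptional event, gives
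$$\Big\|\sum_j|R_j|\Big\|_2\le\tilde O(\eta^{3/2})+\eta/d .\tag{7}$$

*A gradient inequality.* Let $|\theta-\theta_0|\le\log d$. Write the auxiliary output of $\theta$ as $d^{-1/2}\sum_jb_j\sigma(v_j\cdot x)$, where $v_j=W_j/|W_j|$ and $b_j=B_j|W_j|/\sqrt n$. Use stars for the teacher's values. Put
$$e_j=v_j^*-v_j,\qquad D^2=\sum_j\big(|e_j|^2+|b_j^*-b_j|^2\big).$$
Then $\eta=\tilde O(n^{-1/2})$, $|b_j|=\tilde O(1)$, and the $v_j$ satisfy the hypothesis of Lemma 1. The teacher's auxiliary output minus the student's is $d^{-1/2}(G+G')$, where
$$G=\sum_j\mathbf 1\{v_j\cdot x>0\}\big[(b_j^*-b_j)\,v_j\cdot x+b_j\,e_j\cdot x\big],$$
$$G'=\sum_j\big[b_jR_j+(b_j^*-b_j)\big(\sigma(v_j^*\cdot x)-\sigma(v_j\cdot x)\big)\big].$$
By (7) and Cauchy–Schwarz, $\|G'\|_2=o(D)$.

Since $e_j\cdot v_j=-|e_j|^2/2$ and $\kappa\le|b_j^*|\le C$, the coefficient of neuron $j$ in $G$ has norm at least $(|b_j^*-b_j|+|e_j|)/C$. Lemma 1(b) then gives $\|G\|_2\ge D/C$.

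The function $d^{-1/2}G$ is the derivative of the student's output in the direction that changes $W_j$ by $|W_j|e_j$ and $B_j$ by $\sqrt n\,(b_j^*-b_j)/|W_j|$. This direction has length at most $C\sqrt n\,D$. Pairing it with $\nabla\mathcal L$ gives the first of the bounds
$$|\nabla\mathcal L|\ge\frac1C\sqrt{\frac{\mathcal L}{dn}},\qquad\mathcal L\ge\frac{D^2}{Cd}.\tag{8}$$
The second follows from $\|G+G'\|_2\ge D/C$.

*Convergence.* The $B_j$ are independent and symmetric, so $\mathbb E\|J_o\Delta\|_2^2\le C/(dn)$ for $o\ge1$. Together with (7), applied to $e_j=\Delta W_j/\sqrt n$, this gives $\mathcal L(\theta_0)\le(\log d)/(dn)$ with high probability.

Integrating (8) along the flow bounds its length inside the ball by $C\sqrt{dn\,\mathcal L(\theta_0)}\le C\sqrt{\log d}$. The flow therefore never leaves the ball, and it converges to a point with $D=0$. At that point
$$W_j=\lambda_j(\sqrt n\,w_j+\Delta W_j),\qquad B_j=B_j^0/\lambda_j$$
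for some $\lambda_j>0$, where $B_j^0$ is the base value. The class head has not moved.

The loss is invariant under rescaling a neuron, so the flow conserves $|W_j|^2-|B_j|^2$. Hence
$$\lambda_j^2(n+|\Delta W_j|^2)-|B_j^0|^2/\lambda_j^2=n-|B_j^0|^2,$$
which forces $1-C/(dn)\le\lambda_j\le1$. At inputs of norm $O(\sqrt n)$, the student's shift is thus $J_0(x)(\Delta W,0)+o(1)$.

Finally, (3) gives $p_j=1$ for all $j$ at $\tau=\infty$, so $(\Delta W,0)=P\Delta$. The margin $5/4$ in the proof of Theorem 1 completes the argument. ∎

## 6 Limits of the Attack

### 6.1 How much cancellation is possible

If $|F_c(x)|\le|x|$ everywhere, Lemma 1(b) gives only $\|c\|\le C\sqrt n$. The next result removes the factor $\sqrt n$.

**Proposition 1 (The supremum controls the coefficients).** *On $\mathcal E$, simultaneously for all $c$,*
$$\|c\|\le\tilde O(1)\,\sup_{|x|=1}|F_c(x)| .$$

*Proof.* Normalize so that $F=F_c$ satisfies $|F(x)|\le|x|$. Then $\|c\|\le C\sqrt n$. Write $F_I$ for the sum over the neurons in $I$. We use two tools.

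(T1) Suppose $G$ is entire and real on the real axis, with $|G|\le\Lambda$ on $[0,1]$ and $|G|\le d^{O(1)}\Lambda$ on the complex disc $|t|\le2$. Then $|G'(0)|=\tilde O(\Lambda)$. Indeed, its Taylor polynomial $p$ of degree $O(\log d)$ is within $\Lambda$ of $G$ on $[0,1]$, and Markov's polynomial inequality gives $|p'(0)|\le2(\deg p)^2\max_{[0,1]}|p|$.

(T2) Let $g$ be standard Gaussian on a subspace, and suppose the projection $w'$ of $w_j$ on that subspace has length at least $1/2$. With $\Phi$ the Gaussian distribution function,
$$\mathbb E\,F_{\{j\}}(x+g)=\Phi\Big(\frac{w_j\cdot x}{|w'|}\Big)\,c_j\cdot x+\varphi\Big(\frac{w_j\cdot x}{|w'|}\Big)\,\frac{c_j\cdot w'}{|w'|}.$$
Along a line $x=z+tv$ with $|w_j\cdot v|\le1$, this is entire in $t$. It is bounded by $C|c_j|(1+|z|+|v|)$ on $|t|\le2$, because $\Phi$ and $\varphi$ are bounded on horizontal strips.

Steps 1–3 show that
$$\sum_{j\in I}|c_j\cdot x|\le\tilde O(1)\,|x|\qquad\text{for all }x\text{ and all }|I|\le n_0 .\tag{9}$$

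*Step 1: jumps.* Let $|T|\le n_0$, and let $x$ be orthogonal to $w_j$ for all $j\in T$. By (G3), a generic such $x$ lies on no other activation hyperplane, and every activation pattern on $T$ occurs arbitrarily close to it. Compare the pattern $\{j\in T:c_j\cdot x>0\}$ with its complement in $T$. The two limiting values of $F$ differ by $\sum_{j\in T}|c_j\cdot x|$, which is therefore at most $2|x|$. By continuity, this bound also holds for non-generic $x$.

*Step 2: decoupling.* Let $(w_j^*)_{j\in I}$ be the dual basis of $(w_j)_{j\in I}$ in their span. Put $r_j=c_j\cdot w_j^*$ and $b_j=c_j-r_jw_j$. Given any $x$, let $x_\perp$ be its part orthogonal to the span. For a uniformly random subset $T\subseteq I$, put
$$x_T=x_\perp+2\sum_{l\in I\setminus T}(w_l\cdot x)\,w_l^* .$$
Then $x_T\perp w_j$ for $j\in T$, and $|x_T|\le5|x|$ by (G3). Also $\mathbb E[c_j\cdot x_T\mid j\in T]=b_j\cdot x$. Step 1 gives
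$$\sum_{j\in I}|b_j\cdot x|\le2\,\mathbb E\sum_{j\in T}|c_j\cdot x_T|\le20|x| .$$
Consequently $\hat F(x)=\sum_{j\in I}r_j\sigma(w_j\cdot x)+F_{I^c}(x)$ is bounded in absolute value by $21|x|$.

*Step 3: kinks.* We show that $|r|=\tilde O(1)$. Assume $r\ne0$. After changing the sign of $F$ if needed, the positive part of $r$ satisfies $|r_+|\ge|r|/\sqrt2$. Put $a=r_+/|r_+|$, extended by zero outside $I$.

By (G1), Hoeffding's inequality and a union bound, there are signs $\xi_j$ such that $v=\sum_j\xi_ja_jw_j$ satisfies
$$|w_l\cdot v-\xi_la_l|\le\nu:=\frac{2\log^{3/2}d}{\sqrt n}\qquad\text{for every }l\le d .$$
Moreover $|v|\le\sqrt2$. Since $\nu\sqrt{n_0}\to0$,
$$\sum_{j\in I}r_j|w_j\cdot v|\ge|r_+|-\nu\sqrt{n_0}\,|r|\ge|r|/2 .$$

Let $g$ be standard Gaussian on the orthogonal complement of $(w_j)_{j\in I}$. For $t\ge0$, define
$$G_\pm(t)=\mathbb E\,\hat F(g\pm tv/\nu)=\frac t\nu\sum_{j\in I}r_j\,\sigma(\pm w_j\cdot v)+\mathbb E\,F_{I^c}(g\pm tv/\nu).$$
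These functions are $O(\sqrt n)$ on $[0,1]$. By (G3), tool (T2) applies to every neuron outside $I$, so the right side extends to an entire function to which (T1) applies. The contributions of $I^c$ cancel in the sum of the derivatives. Hence
$$\frac{|r|}{2\nu}\le G_+'(0)+G_-'(0)=\tilde O(\sqrt n).$$
Thus $|r|=\tilde O(1)$. With Step 2 and (G3), this proves (9). It also follows that
$$\sum_{j\in I}|c_j|^2=\mathbb E_\xi\Big|\sum_{j\in I}\xi_jc_j\Big|^2=\tilde O(1).\tag{10}$$

*Step 4: all neurons.* Put $\bar F(z)=\mathbb E\,F(z+g)$ with $g\sim\mathcal N(0,I_n)$. Call $z$ typical if $|z|\le2\sqrt n$ and $|c_j\cdot z|\le|c_j|\log d$ for all $j$.

Fix a typical $z$ and a unit vector $v$. Let $I$ index the $n_0$ largest values of $|w_j\cdot v|$. By (G3), all other values are at most $\sqrt{2/n_0}$. By (9), $|F_{I^c}(x)|\le\tilde O(1)|x|$. Applying (T1) and (T2) along the line $z+t\sqrt{n_0/2}\,v$ gives
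$$|\partial_v\bar F_{I^c}(z)|=\tilde O\big(\sqrt{n/n_0}\big)=\tilde O(1).$$
For the neurons in $I$, differentiate the formula in (T2):
$$|\partial_v\bar F_I(z)|\le\sum_{j\in I}\big(|c_j\cdot v|+C\log d\,|c_j|\,|w_j\cdot v|\big)=\tilde O(1),$$
by (9), (10) and (G3). So $|\nabla\bar F(z)|=\tilde O(1)$ at every typical $z$.

A Gaussian $z$ is atypical with superpolynomially small probability, and always $|\nabla\bar F(z)|\le d^{O(1)}(1+|z|)$. The Gaussian Poincaré inequality therefore gives $\operatorname{Var}\bar F=\tilde O(1)$.

By homogeneity, $\bar F(z)=\sqrt2\,\mathbb E\,F((z+g)/\sqrt2)$. Hence $\Pi_k\bar F=2^{(1-k)/2}\Pi_kF$, and Lemma 1(b) yields $\gamma\|c\|^2\le2^{k-1}\operatorname{Var}\bar F=\tilde O(1)$. ∎

### 6.2 Both constructions are optimal

In this subsection $Q$ is any distribution with finite second moment. This includes finite query budgets, for which $Q$ is the empirical distribution of the queries.

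**Theorem 4 (Limits).** *Under Assumption 1, suppose that $\mathcal E$ holds and that all triggers have $|x_i|\le2\sqrt n$. Consider teachers of tolerance at most $\varepsilon$.*

*(a) Let $\kappa>0$. For either channel, every $Q$ and every stopping time,*
$$\sup_{|x|=\sqrt n}|s(x)|=\tilde O(\varepsilon\sqrt d).$$
*The fraction of label vectors $y$ that can be planted is $\tilde O(\varepsilon\sqrt{d/M})$, even if the teacher, the queries and the stopping time all depend on $y$.*

*(b) Consider the auxiliary channel at convergence, with $Q$ of everywhere positive density and $\varepsilon\le1/(2\beta+4)$. For every $\kappa\in[0,1)$, the two bounds are $\tilde O(\varepsilon\sqrt{d/n})$ and $\tilde O(\varepsilon\sqrt{d/(nM)})$.*

*(c) For the full channel at convergence, with $Q$ of everywhere positive density, $s(x)=J_0(x)\Delta$. In particular $|s(x)|\le\varepsilon$ for $|x|=\sqrt n$.*

*Proof.* Proposition 1 gives $\|c^o\|=\tilde O(\varepsilon/\sqrt n)$ for every output $o$. Define
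$$\Delta'W_j=\Delta W_j-(\Delta W_j\cdot w_j)\,w_j,\qquad\Delta'H_{oj}=\sqrt d\;c_j^o\cdot w_j .$$
The displacements $\Delta'$ and $\Delta$ have the same coefficients (1), so $P\Delta'=P\Delta$ for every filter (2). The head part of $\Delta'$ has norm $\tilde O(\varepsilon\sqrt{d/n})$.

(a) The body part of $\Delta'$ has norm at most $\sqrt{dn}\,\|c^0\|/\kappa$. Since $P$ is a contraction, the student's displacement lies in a ball of radius $R=\tilde O(\varepsilon\sqrt d)$. The bound $|J_0(x)|\le C|x|/\sqrt n$ gives the first claim.

Let $\operatorname{clip}$ denote truncation to $[-1,1]$. If $y$ can be planted, then
$$\mathbb E_{z}\sup_{|\omega|\le R}\ \sum_iy_i\operatorname{clip}\big(J_0(z+x_i)\,\omega\big)\ge0.8M .$$
The left side is nonnegative for every $y$. By the Rademacher contraction inequality, its mean over uniform $y$ is at most $CR\sqrt M$. Markov's inequality bounds the fraction of such $y$ by $CR/\sqrt M$.

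(b) A vector in $\operatorname{null}(K)$ has $F_{c^1}=0$ almost everywhere, so $c^1=0$ by Lemma 1(b). By (1), its change in each $W_j$ is parallel to $w_j$. The body part of $\Delta'$ is therefore orthogonal to $\operatorname{null}(K)$.

It follows that $\Delta''=(I-P)\Delta'$ is a projection of the head part alone, so $|\Delta''|=\tilde O(\varepsilon\sqrt{d/n})$. The identity $s=J_0\Delta-J_0\Delta''$ gives the first bound. At triggered inputs $|J_0\Delta|\le\varepsilon(\beta+2)\le1/2$. Hence the displacement $\omega=-2\Delta''$ succeeds wherever the student does, and the counting argument of (a) applies with $R=\tilde O(\varepsilon\sqrt{d/n})$.

(c) The vector $(I-P)\Delta$ lies in $\operatorname{null}(K)$. For the full channel, Lemma 1(b) shows that its class coefficients vanish. ∎

To plant most label vectors, a teacher therefore needs tolerance $\tilde\Omega(\sqrt{M/d})$ in the setting of (a). This matches Theorem 2 for $n\le M\le d$. In the setting of (b) it needs $\tilde\Omega(\sqrt{nM/d})$, which matches Theorem 1 down to a single trigger.

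## 7 Defenses

**Distilling all outputs to convergence.** By Theorem 4(c), this transfers the teacher's certificate to the linearized student unchanged. Theorem 1 shows that the class output cannot be omitted. Theorem 2 shows that convergence cannot be omitted.

**Tighter tolerances.** Under the hypotheses of Theorem 4, a tolerance of $\sqrt{n/d}/\operatorname{polylog}d$ rules out a unit shift in the converged auxiliary student. A tolerance of $d^{-1/2}/\operatorname{polylog}d$ rules it out for every query distribution and stopping time. No fixed positive tolerance suffices at all polynomial widths.

**Auditing on noise.** A cheaper audit checks only the root-mean-square change of each output under Gaussian noise.

**Proposition 2 (Average-case audits).** *In the setting of Theorem 2, with $0<\kappa\le\kappa_0$, allow $M=o(dn)$. The smallest value of $\max_o\|J_o\Delta\|_2$ at which most label vectors can be planted is, with high probability, $\tilde\Theta(\sqrt{M/(dn)})$.*

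*Proof.* The proof of Theorem 2(b) needs only $M=o(dn)$. Since $\mathbb E\zeta_jH_j=0$, different neurons are uncorrelated, and
$$\mathbb E\|J_o\Delta\|_2^2\le\mathbb E\|c^o\|^2\le CM/(dn).$$
Conversely, if every $\|J_o\Delta\|_2$ is at most $\varepsilon$, then Lemma 1(b) gives $\|c^o\|\le C\varepsilon$. The proof of Theorem 4(a) applies with $R=C\varepsilon\sqrt{dn}$. ∎

## 8 Discussion

**Why the audit fails.** An audit measures the sum of the two copies, while the filter acts on each copy according to where it is stored. The small residual in the teacher's outputs still determines both copies, and distillation decodes it. No information is created, so post-processing guarantees such as differential privacy are unaffected. What fails is the use of the teacher's observed behavior as a bound on the student's.

**Practical implications.** In the setting studied here, output agreement with a trusted model does not certify a teacher for distillation. The student needs its own check, at the checkpoint that will be deployed.

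**Limitations.** We treat one hidden layer, no biases, a random base in the neural tangent parametrization, and population gradient flow. The teachers are designed by an adversary, and we do not claim that ordinary fine-tuning produces them. Constants depend on $\alpha$ and $\beta$ and have not been optimized or tested experimentally.

Only Theorem 3 is free of Assumption 1. The lower bounds do not cover nonlinear teachers. For a single trigger with early stopping, the largest amplification lies between $\tilde\Omega(\sqrt{d/n})$ and $\tilde O(\sqrt d)$, and its exact order remains open.

## 9 Conclusion

In wide random one-hidden-layer ReLU networks, noise distillation can turn a uniformly small change in a teacher into a backdoor in its student. In the linearized model, a teacher of small tolerance $\varepsilon\ge\sqrt{n/d}\operatorname{polylog}d$ can plant $\tilde\Theta(\varepsilon^2d/n)$ triggers permanently through untrained outputs. With early stopping and a small fixed $\kappa>0$, it can plant $\tilde\Theta(\varepsilon^2d)$ triggers through either channel, and no choice of queries raises that order.
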